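# A Faster (1 − 1/e − ε)-Approximation for Monotone Submodular Maximization Subject to Multiple Linear Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kulik, Shachnai and Tamir showed that a non-decreasing submodular function on $n$ elements can be maximized within factor $1-e^{-1}-\varepsilon$ under any fixed number $d$ of knapsack constraints. Their algorithm is randomized, and the exponent of $n$ in its running time is of order $d/\varepsilon^4$.

We obtain the same ratio deterministically in time $\tilde O(n^{0.72d+2})$, and in time $\tilde O(n^3)$ for $d\le 3$. Here costs and budgets are integers bounded by $W$, and $\tilde O$ hides a polynomial in $\log(nW)$ whose degree depends on $d$ and $\varepsilon$. If the output may consist of a feasible set and $\lfloor d/2\rfloor$ extra elements, then time $\tilde O(n)$ suffices for every fixed $d$.

Assuming that Clique has no randomized fixed-parameter algorithm, we show that for $d\ge2$ an exponent that works for all $\varepsilon$ must be at least $\lceil d/2\rceil+1$. Under this assumption the exponent 3 is optimal for three constraints, and $\lfloor d/2\rfloor$ is the least number of extra elements that allows nearly linear time.

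## 1 Introduction

For a set function $f$ on a universe $U$ of $n$ elements, write $f_A(S)=f(A\cup S)-f(A)$ and $f_A(x)=f_A(\{x\})$. We call $f$ *non-decreasing* if these marginal values are non-negative, and *submodular* if

$$f_A(x)\ge f_B(x)\qquad\text{whenever } A\subseteq B\subseteq U \text{ and } x\in U\setminus B .$$

We study the following problem, named MLC in [12]. The input consists of an oracle for a non-decreasing submodular function $f:2^U\to\mathbb R_+$, a cost vector $\bar c(x)=(c_1(x),\dots,c_d(x))$ for each element, and a budget vector $\bar L$. A set is *feasible* if its total cost is at most $\bar L$, and the goal is to find a feasible set of maximum value. The dimension $d$ is fixed, and all costs and budgets are integers in $[0,W]$. Oracle calls and arithmetic operations take unit time. The notation $\tilde O$ suppresses a factor $C\log^C(2nW)$, where $C$ depends only on $d$ and the accuracy $\varepsilon$.

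The best approximation ratio for MLC is well understood. The greedy algorithm achieves $1-e^{-1}$ under a cardinality constraint [16], and this constant cannot be improved [8, 15]. Sviridenko [17] matched it for $d=1$. Kulik, Shachnai and Tamir [12, 13] obtained $1-e^{-1}-\varepsilon$ for every fixed $d$, by rounding the output of the continuous greedy algorithm [4]. Chekuri, Vondrák and Zenklusen [5] added a matroid constraint. Recently Chen et al. [6], working with non-monotone objectives, gave a deterministic reduction from $d$ knapsacks to partition matroids, which leads to algorithms with $n^{O_{d,\varepsilon}(1)}$ queries.

Much less is known about the running time. For $d=1$, Ene and Nguyen [7], building on [1], achieve $1-e^{-1}-\varepsilon$ in nearly linear time. For general $d$, the nearly linear time algorithm of [14] has a ratio of order $1/d$. Inamdar [10] achieves $1-e^{-1}-\varepsilon$ in linear time when the size of the solution is bounded, but for $d\ge2$ his output may exceed each budget by a factor $1+\varepsilon$. For linear objectives, Bringmann, Kulik and Węgrzycki [3] create slack in the budgets by giving up the profit of $d-1$ elements.

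To our knowledge, every published algorithm for MLC with ratio $1-e^{-1}-\varepsilon$ and $d\ge 2$ has an exponent that grows with $1/\varepsilon$. Rounding requires small costs, so the expensive elements of an optimal solution are found by exhaustive search. In [12] there may be $d\varepsilon^{-4}$ of them. Our algorithm avoids this search.

### 1.1 Our Results

Let

$$\gamma_d=\min\{(e-2)\,d,\ (e-1)\lfloor d/2\rfloor\}<0.72\,d .$$

In Section 2 we give a deterministic $(1-e^{-1}-\varepsilon)$-approximation algorithm for MLC that runs in time $\tilde O(n^{\lceil\gamma_d\rceil+1})$ and respects all budgets. In Section 3 we show that the same value can be reached in time $\tilde O(n)$ by a feasible set together with $\lfloor d/2\rfloor$ extra elements.

In Section 4 we prove lower bounds for $d\ge2$, assuming that Clique has no randomized fixed-parameter algorithm. No exponent below $\lceil d/2\rceil+1$ works for all $\varepsilon$. Even with $\lfloor d/2\rfloor-1$ extra elements, no exponent below 2 works for all $\varepsilon$. For small $d$ the exponents for MLC compare as follows.

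| $d$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| Algorithm | 3 | **3** | 4 | 5 | 6 |
| Conditional lower bound | 2 | **3** | 3 | 4 | 4 |

The bounds meet at $d=3$, and a gap remains for all other $d\ge2$. The constant $C$ is very large, so the improvement is asymptotic. The hidden factor is $n^{o(1)}$ when $\log W=n^{o(1)}$. For longer numbers the algorithm is still polynomial, but we do not claim a speedup.

**Technical Contribution:** We replace each valuable element of an optimal solution by a sequence of *pairs* of substitutes. In every dimension, one member of each pair costs no more than the original, and the costs of the pairs converge rapidly to the cost of the original. When one substitute is drawn for each element, a single draw then decides whether a given budget is at risk. This lets us remove only about $d/2$ elements. The removals occur early in the greedy process, where they do little harm.

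Several ingredients come from earlier work. Profit enumeration follows [12, 17]. Guessing the marginal values of the valuable elements, and treating the others by density thresholds, comes from [1, 7]. A deterministic continuous greedy algorithm over a table of substitutes appears in [10]. The pairs are supplied by a weak algorithmic form of the box covering theorem of Bárány and Lehel [2]. The lower bounds combine the encoding of an equation by two budgets [11] with hidden optima in the style of Nemhauser and Wolsey [15]. The bound for odd $d$ needs a new hard function (Lemma 4.2).

## 2 Maximizing Submodular Functions

This section presents the algorithm for MLC and its analysis.

### 2.1 Preliminaries

We discard every element that is infeasible on its own. For an instance $I$, let $\mathcal O$ be an optimal solution, $OPT=f(\mathcal O)$, and $M_I=\max_{x\in U}f(\{x\})$, with $M_I=0$ if $U$ is empty. We write $[m]=\{1,\dots,m\}$.

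For a feasible set $G$, the *residual problem* $I_G$ has objective $f_G$ and budget $\bar L-\bar c(G)$. Its universe consists of the elements $x\notin G$ that fit this budget and satisfy $|G|\cdot f_G(x)\le f(G)$.

We assume that $\ell=1/\varepsilon$ is an integer and $\ell\ge6$, and we set

$$N=(d/\varepsilon+1)^d,\qquad \eta=\varepsilon^2/N,\qquad k_0=2d/(\eta\varepsilon).$$

Order $\mathcal O=\{o_1,o_2,\dots\}$ *greedily*, so that each element has the largest marginal value, among the remaining ones, with respect to its predecessors. Let

$$k=\min\{k_0,|\mathcal O|\},\qquad H=\{o_1,\dots,o_k\},\qquad Q=\mathcal O\setminus H .$$

For each dimension $r$, let $B_r$ be zero or a power of $1+\varepsilon$, such that $B_r\le c_r(Q)\le(1+\varepsilon)B_r$. An element $x$ is *small* if $\bar c(x)\le\eta\bar B$. Let $Q_0$ be the set of small elements of $Q$.

**Locating a Cost:** Let $\rho=1+1/(2k)$. For an integer $y\in[0,W]$, let $\mathcal J(y)$ consist of the interval $\{y\}$ and the intervals $y\pm[\rho^a,\rho^{a+1}]$ for integers $0\le a\le\log_\rho W$. Every integer $c\in[0,W]$ lies in a member of $\mathcal J(y)$ of length at most $|c-y|/(2k)$. We say that this interval *locates $c$ from $y$*.

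**Overview** The algorithm has two phases. The substitution procedure runs in time $\tilde O(n)$ and achieves the desired ratio up to an additive loss of $\gamma_dM_I/e$. Profit enumeration fixes $\lceil\gamma_d\rceil$ elements before calling the procedure. We collect the full value of these elements, instead of a $1-e^{-1}$ fraction of it, and the surplus pays for the additive loss.

### 2.2 Profit Enumeration

The following algorithm calls the procedure $\mathrm{SUB}_{\varepsilon,d}$ of Section 2.3.

**Approximation Algorithm for MLC ($\mathcal A$)**

1. For every feasible $G\subseteq U$ with $|G|\le g=\lceil\gamma_d\rceil$, compute $S_G=\mathrm{SUB}_{\varepsilon,d}(I_G)$.
2. Return the most valuable of the sets $G\cup S_G$.

THEOREM 2.1. *For fixed $d\ge1$ and $\varepsilon$, and integer costs and budgets bounded by $W$, algorithm $\mathcal A$ is deterministic, runs in time $\tilde O(n^{\lceil\gamma_d\rceil+1})$, and returns a feasible set of value at least $(1-e^{-1}-28\varepsilon)OPT$.*

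Rescaling $\varepsilon$ gives the ratio stated in the introduction.

*Proof.* Feasibility and the running time follow from Theorem 2.2 below. If $|\mathcal O|\le g$, then $G=\mathcal O$ is tried. Otherwise consider $G=\{o_1,\dots,o_g\}$. By the greedy order, all of $\mathcal O\setminus G$ belongs to $I_G$, so the optimum of $I_G$ is at least $OPT-f(G)$. Also $\gamma_dM_{I_G}\le gM_{I_G}\le f(G)$. We may assume that the claimed ratio is positive, and then Theorem 2.2 gives

$$f(G\cup S_G)\ge f(G)+(1-e^{-1}-28\varepsilon)(OPT-f(G))-e^{-1}f(G)\ge(1-e^{-1}-28\varepsilon)OPT .\qquad\square$$

### 2.3 The Substitution Procedure

The procedure maintains a *pool* of subsets of $U$. It uses two subroutines, Rep and Bundles, given in Lemmas 2.1 and 2.2. To *guess* a quantity means to branch over all its possible values. A branch is abandoned if it meets an empty interval or an empty set of candidates.

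**Substitution Procedure for MLC ($\mathrm{SUB}_{\varepsilon,d}(I)$)**

1. If $M_I=0$, return $\emptyset$. Guess $V=2^aM_I$, with $0\le a\le\lceil\log_2n\rceil$, such that $OPT\le V\le2\,OPT$, and divide $f$ by $V$. Guess $k$ and $\bar B$.
2. Set $p=k+\ell$ and $T=dp^3/\varepsilon$. By Ramsey's theorem, choose $T^*$ such that every coloring of the pairs in $[T^*]$ with $2^{3kd}$ colors has a monochromatic set of size $T+3$.
3. Start with an empty pool. For $i\in[k]$ and $r\in[d]$, guess an interval $J_{i,r}(1)$ that locates $c_r(o_i)$ from $0$.
4. For $t=1,\dots,T^*$, let $\mathcal U_t$ be the family of all unions of sets in the pool at the start of round $t$, including $\emptyset$, and do the following.

   (a) For $i\in[k]$ and $A\in\mathcal U_t$, guess the largest multiple $\theta_{i,A}$ of $\varepsilon/k$ that is at most $f_A(o_i)$.

   (b) Let $X_i$ be the set of elements $x$ such that, for all $A\in\mathcal U_t$ and all $r$,
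   $$f_A(x)\ge\theta_{i,A},\qquad c_r(x)\in J_{i,r}(t),\qquad c_r(x)+\sum_{j\ne i}\min J_{j,r}(t)\le L_r-B_r .$$

   (c) For each $i$, guess $x_i^+(t),x_i^-(t)\in\mathrm{Rep}(X_i)$ such that in every dimension at least one of them costs no more than $o_i$. Add both to the pool as singletons.

   (d) For each $i$ and $r$, guess two intervals that locate $c_r(o_i)$ from $c_r(x_i^+(t))$ and from $c_r(x_i^-(t))$. Intersect both with $J_{i,r}(t)$ to obtain $J_{i,r}(t+1)$.

   (e) For every sequence $A_1,\dots,A_{T^p}$ of members of $\mathcal U_t$, add to the pool the sets in $\mathrm{Bundles}(\varphi)$, where $\varphi=T^{-p}\sum_jf_{A_j}$.
5. Return the most valuable feasible union of pool sets found in any branch.

THEOREM 2.2. *Given an instance $I$ with $f(\emptyset)=0$, the procedure $\mathrm{SUB}_{\varepsilon,d}$ runs in time $\tilde O(n)$ and returns a feasible set $S$ with*

$$f(S)\ge(1-e^{-1}-28\varepsilon)OPT-\gamma_dM_I/e .$$

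We analyze the branch in which all guesses are correct, with values scaled as in Step 1, so that $1/2\le OPT\le1$. Each $x\in Q$ has $f_H(x)\le1/k_0$, and at most $2d/\eta$ elements of $Q$ are not small. Hence

$$f(H\cup Q_0)\ge OPT-\varepsilon.\tag{2.1}$$

We begin with the two subroutines. Constants in $O(\cdot)$ may depend on $d$ and $\varepsilon$.

LEMMA 2.1. *Given $X\subseteq U$, one can compute in time $O(n\log 2n)$ a set $\mathrm{Rep}(X)\subseteq X$ of size $O(\log 2n)$ with the following property. For every $o\in X$ there are $x^+,x^-\in\mathrm{Rep}(X)$, possibly equal, such that $\min\{c_r(x^+),c_r(x^-)\}\le c_r(o)$ for all $r$.*

*Proof.* Sort $X$ by each of the $d$ costs, breaking ties arbitrarily. By repeated use of the Erdős–Szekeres theorem on monotone subsequences, there is $n_0=n_0(d)$ such that any $n_0$ elements include three that have the same middle element in all $d$ orders. Let $s=4dn_0$. If $|X|\le s$, select all of $X$.

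Otherwise cut each order into $s$ consecutive blocks of size at most $2|X|/s$. A *cell* is an intersection of $d$ blocks, one from each order. Select one element from each non-empty cell. Call $o$ *served* if there are two non-empty cells such that, in every order, the block of $o$ lies strictly between their blocks. The elements selected from these two cells form the required pair for $o$.

Take a maximal set of unserved elements, no two of which share a block. It has fewer than $n_0$ members, since otherwise one of them would be served. Every unserved element shares a block with one of these members. So at most $dn_0\cdot2|X|/s=|X|/2$ elements are unserved, and we recurse on them. □

When the earlier guesses are correct, $o_i\in X_i$, because $\bar c(H)\le\bar L-\bar B$. A correct guess in Step 4(c) therefore exists.

LEMMA 2.2. *Let $\varphi$ be non-decreasing and submodular, with $\varphi(\emptyset)=0$ and $\varphi(Q_0)\le1$. Given $\bar B$, one can compute in time $O(n)$ a family $\mathrm{Bundles}(\varphi)$ of $O(1)$ sets, one of which, $Y$, satisfies*

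$$\bar c(Y)\le\varepsilon\bar B\qquad\text{and}\qquad\varphi(Y)\ge\varepsilon\,(\varphi(Q_0)-9\varepsilon).$$

*Proof.* We use only small elements, so dimensions with $B_r=0$ can be ignored. The *size* of $x$ is $\lambda(x)=\max_rc_r(x)/B_r\le\eta$, taken to be zero if no dimension remains. The total size of $Q_0$ is at most $2d$. Initially $Y$ consists of the elements of size zero.

The *class* of any other small element is the vector $u$ obtained by rounding each $c_r(x)/(B_r\lambda(x))$ up to a multiple of $\varepsilon/d$. There are at most $N$ classes. Let $Q_u$ be the part of $Q_0$ in class $u$. Guess the multiple $s_u$ of $\eta$ with $\lambda(Q_u)<s_u\le\lambda(Q_u)+\eta$, and put $b_u=s_u/(\ell+6)$. For every $r$,

$$\sum_uu_rs_u\le(1+\varepsilon)+2\varepsilon+N\eta\le1+4\varepsilon .$$

Process the classes in turn. For class $u$, guess the current value of $\varphi_Y(Q_u)$, rounded down to a multiple $V_u$ of $\varepsilon/N$, and put $\theta=V_u/(s_u+b_u)$. Scan the class once, adding $x$ to $Y$ if $\varphi_Y(x)\ge\theta\lambda(x)$. Stop as soon as the size added from this class reaches $b_u$. The family consists of the final sets $Y$ over all $O(1)$ guesses.

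For the correct guesses,

$$c_r(Y)\le B_r\sum_uu_r(b_u+\eta)\le B_r\Big(\varepsilon\,\frac{1+4\varepsilon}{1+6\varepsilon}+\varepsilon^2\Big)\le\varepsilon B_r .$$

If the scan of class $u$ reaches size $b_u$, it gains at least $\theta b_u$. Otherwise it ends with $\varphi_Y(Q_u)\le\theta s_u$, and so gains at least $V_u-\theta s_u=\theta b_u$. Since $\theta b_u=V_u/(\ell+7)$, the final set satisfies

$$(\ell+7)\varphi(Y)\ge\sum_uV_u\ge\sum_u\varphi_Y(Q_u)-\varepsilon\ge\varphi(Q_0)-\varphi(Y)-\varepsilon .$$

Thus $\varphi(Y)\ge(\varphi(Q_0)-\varepsilon)/(\ell+8)\ge\varepsilon(\varphi(Q_0)-9\varepsilon)$. □

We next study the costs of the substitutes. We refer to the indices $i\in[k]$ as *slots*. Let $w_{i,r}(t)$ be the length of $J_{i,r}(t)$, which is non-increasing in $t$. For a sign $\sigma\in\{+,-\}$, define the *deviation* $\Delta^\sigma_{i,r}(t)=c_r(x_i^\sigma(t))-c_r(o_i)$. Let $\zeta_r=L_r-B_r-c_r(H)\ge0$. Steps 3, 4(b) and 4(d) give

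$$2k\,w_{i,r}(t+1)\le|\Delta^\sigma_{i,r}(t)|\le w_{i,r}(t),\tag{2.2}$$

$$2k\,w_{i,r}(t)\le c_r(o_i),\tag{2.3}$$

$$\Delta^\sigma_{i,r}(t)\le\zeta_r+\sum_{j\ne i}w_{j,r}(t).\tag{2.4}$$

Color each pair of rounds $t<t'$ by recording, for all $i$ and $r$, which of the following hold:

$$\Delta^+_{i,r}(t)>0,\qquad\Delta^-_{i,r}(t)>0,\qquad w_{i,r}(t+1)\ge\max_jw_{j,r}(t').$$

Fix a monochromatic set of rounds $t_{-1}<t_0<\dots<t_{T+1}$. The sign $\sigma$ is *bad* for $(i,r)$ if $\Delta^\sigma_{i,r}(t_a)>0$. This does not depend on $a\le T$, and by Step 4(c) at most one sign is bad for $(i,r)$. Slot $i$ is a *leader* of dimension $r$ if the third inequality holds on the monochromatic set. Let $\Lambda_r$ be the set of leaders of $r$.

LEMMA 2.3. *Each $\Lambda_r$ is non-empty. If $i\in\Lambda_r$ and $a,b\in\{0,\dots,T\}$, then $w_{j,r}(t_b)\le w_{i,r}(t_a+1)$ whenever $b>a$ or $j\notin\Lambda_r$.*

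*Proof.* A slot that maximizes $w_{i,r}(t_{T+1})$ is a leader, since lengths do not increase. The case $b>a$ is the definition of a leader. If $j\notin\Lambda_r$, then

$$w_{j,r}(t_b)\le w_{j,r}(t_{-1}+1)<\max_lw_{l,r}(t_{T+1})\le w_{i,r}(t_a+1).\qquad\square$$

LEMMA 2.4. *Give the slots signs $\sigma_i$ and distinct times $\tau_i\in[T]$, and let $x_i=x_i^{\sigma_i}(t_{\tau_i})$. Let $D\subseteq[k]$. Then $\sum_{i\notin D}c_r(x_i)\le L_r-B_r$ in each of the following cases:*

*(i) $D$ contains a leader of $r$;*

*(ii) the leader $i$ of $r$ with the smallest time has a sign that is not bad for $(i,r)$;*

*(iii) $r$ has exactly one leader.*

*Proof.* (i) Let $i\in D\cap\Lambda_r$. By (2.2), Lemma 2.3 and (2.3), every $x_j$ has deviation at most $w_{i,r}(t_0+1)\le c_r(o_i)/(2k)$. The sum is therefore at most $c_r(H)-c_r(o_i)/2$.

(ii) Let $\Delta\le0$ be the deviation of $x_i$. By Lemma 2.3 and (2.2), every other $x_j$ has deviation at most $w_{i,r}(t_{\tau_i}+1)\le|\Delta|/(2k)$. So even the sum over all $k$ slots is at most $c_r(H)$.

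(iii) Let $\Lambda_r=\{i\}$ and $w=w_{i,r}(t_0+1)$. By (ii) we may assume that $\sigma_i$ is bad. Applying (2.2), (2.4) and Lemma 2.3 in round $t_0$ gives

$$2kw\le\Delta^{\sigma_i}_{i,r}(t_0)\le\zeta_r+(k-1)w .$$

Hence $\zeta_r\ge kw$. Every $x_j$ has deviation at most $w$, so the sum is at most $c_r(H)+\zeta_r$. □

We now bound the value lost by leaving out slots. An *omission rule* gives each slot $i$ a family $\mathcal F_i$ of at most $d$ subsets of $[k]\setminus\{i\}$. Given times $\tau$, slot $i$ is *omitted* if some $F\in\mathcal F_i$ has $\tau_j\ge\tau_i$ for all $j\in F$. In particular, $i$ is always omitted if $\emptyset\in\mathcal F_i$. The *price* of the rule is

$$\Pi=\sum_{i\in[k]}\ \sum_{F\in\mathcal F_i}\int_0^1(1-z)^{|F|}e^z\,dz .$$

LEMMA 2.5. *Fix signs $\sigma_i$ and an omission rule of price $\Pi$. There are distinct times $\tau_1,\dots,\tau_k\in[T]$ and a union $Y$ of pool sets with $\bar c(Y)\le\bar B$, such that*

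$$f\big(Y\cup\{x_i^{\sigma_i}(t_{\tau_i}): i\text{ is not omitted}\}\big)\ge(1-e^{-1})OPT-\Pi M_I/e-14\varepsilon .$$

*Proof.* Add $\ell$ further slots $k+1,\dots,p$, which are never omitted. Draw $\tau_1,\dots,\tau_p$ independently and uniformly from $[T]$. We define pool sets $P_{i,a}$, which do not depend on $\tau$, and let $R_a$ be the union of the sets $P_{i,\tau_i}$ over the slots that have $\tau_i\le a$ and are not omitted.

For $i\le k$, let $P_{i,a}=\{x_i^{\sigma_i}(t_a)\}$. For $i>k$ we proceed by induction on $a$. The set $R_{a-1}$ belongs to $\mathcal U_{t_a}$ in each of the $T^p$ outcomes. So $\varphi(S)=E[f_{R_{a-1}}(S)]$ is one of the functions used in Step 4(e) of round $t_a$, and $\varphi(Q_0)\le f(Q_0)\le1$. For all $i>k$, let $P_{i,a}$ be the set that Lemma 2.2 provides for $\varphi$.

Write $v_a=E[f(R_a)]$ and $Z_i=f_{R_{a-1}}(P_{i,a})$. Each $P_{i,a}$ is feasible, so $Z_i\le1$, and $Z_i\le M_I$ for $i\le k$. By Steps 4(a) and 4(b), Lemma 2.2, submodularity and (2.1),

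$$\sum_{i=1}^pE[Z_i]\ge E\Big[\sum_{i=1}^kf_{R_{a-1}}(o_i)+f_{R_{a-1}}(Q_0)\Big]-10\varepsilon\ge OPT-v_{a-1}-11\varepsilon.\tag{2.5}$$

We claim that $E[Z_i\mid\tau_i=a]\ge E[Z_i]$. Let $\tau'$ be obtained from $\tau$ by setting $\tau'_i=a$. Suppose that slot $j$ contributes to $R_{a-1}(\tau')$. Then $j\ne i$, and every $F\in\mathcal F_j$ contains a slot $l$ with $\tau'_l<\tau'_j<a$. This slot is not $i$, so $j$ is not omitted under $\tau$ either. Thus $R_{a-1}(\tau')\subseteq R_{a-1}(\tau)$, and the claim follows from submodularity.

In every outcome,

$$f(R_a)-f(R_{a-1})\ge\sum_{i:\,\tau_i=a}\Big(Z_i-\mathbf 1[\tau_j=a\text{ for some }j\ne i]-M_I\cdot\mathbf 1[i\text{ is omitted}]\Big).$$

Indeed, a summand can be positive only if $i$ is the only slot with time $a$ and is not omitted, and then it equals the left side. Taking expectations, and using the claim, (2.5), the union bound and $p^2/T\le\varepsilon$, we get

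$$T(v_a-v_{a-1})\ge OPT-v_{a-1}-12\varepsilon-M_I\sum_{i,\,F\in\mathcal F_i}\Big(1-\frac{a-1}T\Big)^{|F|}.$$

Since $v_0=0$ and $(1-1/T)^{T-a}\le e^{a/T-1}$, this recurrence yields

$$OPT-v_T\le e^{-1}OPT+12\varepsilon+M_I\sum_{i,\,F\in\mathcal F_i}\frac1T\sum_{a=1}^Te^{a/T-1}\Big(1-\frac{a-1}T\Big)^{|F|}.$$

For $z\in[(a-1)/T,a/T]$, the $a$-th term of the inner sum is at most $e^{z-1}(1-z)^{|F|}+k/T$. There are at most $kd$ pairs $(i,F)$, and $k^2d/T\le\varepsilon$. Hence

$$v_T\ge(1-e^{-1})OPT-\Pi M_I/e-13\varepsilon .$$

Two of the times coincide with probability at most $p^2/T$, and $f(R_T)\le p$ always. Such outcomes contribute at most $\varepsilon$ to $v_T$. So some outcome with distinct times has the claimed value. In this outcome, let $Y$ be the union of the sets of the last $\ell$ slots. It costs at most $\ell\varepsilon\bar B=\bar B$. □

The next two lemmas choose the signs and the omissions. They correspond to the two terms in $\gamma_d$.

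LEMMA 2.6. *There are signs and a set $D\subseteq[k]$ with $|D|\le\lfloor d/2\rfloor$ such that, for all distinct times, every dimension falls under a case of Lemma 2.4.*

*Proof.* Initially all dimensions are unmarked. While some slot is a leader of two unmarked dimensions, add it to $D$ and mark all the dimensions that it leads. This happens at most $\lfloor d/2\rfloor$ times, and the marked dimensions fall under case (i). Each remaining slot leads at most one unmarked dimension, and we give it a sign that is not bad there. All other signs are arbitrary. The unmarked dimensions then fall under case (ii). □

LEMMA 2.7. *There are signs and an omission rule of price at most $(e-2)d$ such that, for all distinct times, every dimension falls under a case of Lemma 2.4, with $D$ the set of omitted slots.*

*Proof.* Give all slots the same sign $\sigma$, and let

$$\mathcal F_i=\{\Lambda_r\setminus\{i\}:\ i\in\Lambda_r,\ |\Lambda_r|\ge2,\ \sigma\text{ is bad for }(i,r)\}.$$

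A dimension with one leader falls under case (iii). In any other dimension, the earliest leader is omitted if its sign is bad, so case (i) or (ii) applies.

Let $\Pi^\sigma$ be the price of this rule, and let $m_r=|\Lambda_r|$. At most one sign is bad for each pair $(i,r)$, so

$$\Pi^++\Pi^-\le\sum_{r:\,m_r\ge2}\int_0^1m_r(1-z)^{m_r-1}e^z\,dz .$$

The integral equals $E[e^\xi]$, where $\xi$ is the minimum of $m_r$ independent uniform variables on $[0,1]$. It is therefore largest for $m_r=2$, where its value is $2(e-2)$. So one of the two signs has price at most $(e-2)d$. □

*Proof of Theorem 2.2.* Always omitting the set $D$ of Lemma 2.6 is a rule of price at most $(e-1)\lfloor d/2\rfloor$. Apply Lemma 2.5 to the cheaper of this rule and the rule of Lemma 2.7, with the corresponding signs. The resulting set is a union of pool sets, and it is feasible by Lemma 2.4. It has the required value because $14\varepsilon\le28\varepsilon\,OPT$.

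The number of rounds is bounded in terms of $d$ and $\varepsilon$. By induction on the rounds, so is the size of the pool. A branch therefore makes $O(1)$ guesses, each with $O(\log 2nW)$ options, and takes time $\tilde O(n)$. □

## 3 Nearly Linear Time with Extra Elements

Profit enumeration was needed only to pay for the omitted elements. If these elements may be kept, the substitution procedure suffices.

THEOREM 3.1. *For fixed $d$ and $\varepsilon$, and integer costs and budgets bounded by $W$, a deterministic algorithm finds in time $\tilde O(n)$ a feasible set $S$ and a set $S'$ of at most $\lfloor d/2\rfloor$ elements, such that $f(S\cup S')\ge(1-e^{-1}-28\varepsilon)OPT$.*

*Proof.* Run $\mathrm{SUB}_{\varepsilon,d}$ on $f-f(\emptyset)$. In Step 5, maximize $f(S\cup S')$ over the feasible unions $S$ of pool sets and the unions $S'$ of at most $\lfloor d/2\rfloor$ singletons of the pool.

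Take the signs and the set $D$ of Lemma 2.6, and apply Lemma 2.5 to the empty rule, whose price is zero. The resulting set has the required value. Let $S'$ consist of the substitutes of the slots in $D$, and let $S$ consist of $Y$ and the substitutes of the other slots. Then $S$ is feasible by Lemma 2.4. □

## 4 Lower Bounds on the Exponent

A *scheme with exponent $\kappa$* is an algorithm, possibly randomized, that receives $\varepsilon$ and an instance, and achieves ratio $1-e^{-1}-\varepsilon$ with probability at least $2/3$. It must run in time $Cn^\kappa\log^C(2nW)$, where $C$ is a computable function of $\varepsilon$.

THEOREM 4.1. *Let $d\ge2$, and assume that Clique, parameterized by the clique size, has no randomized fixed-parameter algorithm.*

*(a) MLC has no scheme with exponent less than $\lceil d/2\rceil+1$.*

*(b) There is no scheme with exponent less than 2, even if it may return a feasible set together with $\lfloor d/2\rfloor-1$ extra elements.*

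The hard instances have two kinds of elements, *items* and *fillers*, and a hidden solution with $k$ items and $M$ fillers. The value of a set depends on four counts: its items $z$ and fillers $s$ outside the hidden solution, and its items $j$ and fillers $b$ inside it.

A *$(k,M,g)$-profile* is a function $\Phi(z,s;j,b)\in[0,1]$, defined for integers $z,s\ge0$, $0\le j\le k$ and $0\le b\le M$, with the following properties.

- **(P1)** $\Phi$ is non-decreasing, and its increment in each variable is non-increasing in all four variables.
- **(P2)** $\Phi(z,s;j,b)=\Phi(z+j,s+b;0,0)$ whenever $j+b\le g+1$.
- **(P3)** $\Phi(0,0;k,M)=1$, and there is $R$ such that $\Phi=1$ whenever $z+s\ge R$.

By (P1), the corresponding set function is non-decreasing and submodular. The first profile is a truncation of a function of the kind used in [15].

LEMMA 4.1. *For $k\ge2$ there is a $(k,0,0)$-profile with $\Phi(k-1,0;0,0)<1-e^{-1}$.*

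*Proof.* Let $\psi=(1-j/k)(1-1/k)^{z+s}$ and $\Phi=\min\{1,(1-\psi)/(1-\delta)\}$. The function $\psi$ is a product of non-negative, non-increasing, convex functions of single variables, and truncation at a constant preserves (P1). Properties (P2) and (P3) are immediate. Since $(1-1/k)^{k-1}>e^{-1}$, any small enough $\delta>0$ works. □

The second profile hides any $g+1$ elements of the solution, and yet falls below $1-e^{-1}$ when only $g$ items are missing. This gives the extra unit in the exponent for odd $d$.

LEMMA 4.2. *For $g\ge1$ and $k\ge2g$, there are $M$ and a $(k,M,g)$-profile with $\Phi(k-g,M;0,0)<1-e^{-1}$.*

*Proof.* Let $K=k-g$, let $1/v$ be a large integer, and let $M=v^{-3}$. Asymptotic notation refers to $v\to0$ with $k$ and $g$ fixed. Define

$$\nu(u)=1+\sqrt v\,(1-e^{-2Ku}),\qquad A(u)=\int_0^u\big(1+v^2-Kv\,\nu(u')\big)\,du',$$

$$\Psi(y,s)=e^{-A(s/M)}\big(1-v\,\nu(s/M)\big)^{y-g}.$$

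Write $\nabla$ for the decrement in a variable, so that $\nabla_y\Psi(y,s)=\Psi(y,s)-\Psi(y+1,s)$. Let

$$\alpha=\nabla_y\Psi=v\,\nu(s/M)\,\Psi,\qquad\beta=\nabla_s\Psi,\qquad\beta^*(z,s)=\frac{\Psi(z+g,s+1)-K\alpha(z+g,s)}{M-1}.$$

With $j'=\min\{j,g\}$ and $b'=\min\{b,g+1-j'\}$, put

$$\psi(z,s;j,b)=\Psi(z+j',s+b')-(j-j')\,\alpha(z+g,s)-(b-b')\,\beta^*(z,s).$$

Substitution shows that

$$\psi(z,s;k,M)=0,\qquad\psi(z,s;j,b)=\Psi(z+j,s+b)\ \text{ if } j+b\le g+1.\tag{4.1}$$

We first show that all first and second decrements of $\psi$ are non-negative in the box

$$z\le z_0=\lceil3v^{-1}\ln(1/v)\rceil,\qquad s\le s_0=\lceil6M\ln(1/v)\rceil .$$

*Estimates.* In the variables $x=vy$ and $u=s/M$,

$$\ln\Psi=-A(u)+(x-gv)\cdot v^{-1}\ln(1-v\nu(u)).$$

The last factor is $-1+O(\sqrt v)$, and its first three derivatives are $O(\sqrt v)$. Also $A'=1+O(v)$ and $A'',A'''=O(v)$. Within a bounded number of steps of the box, $x=O(\ln(1/v))$. There the first partial derivatives of $\ln\Psi$ are $-1+o(1)$, and those of orders two and three are $o(1)$. So, uniformly, a bounded shift of $y$ or $s$ changes $\Psi$ by a factor $1+o(1)$, and

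$$\nabla_y^a\nabla_s^c\Psi=(1+o(1))\,v^aM^{-c}\,\Psi\qquad(a+c\le3).\tag{4.2}$$

As $Kv=o(1)$, it follows that

$$\nabla_z^a\nabla_s^c\beta^*=(1+o(1))\,v^aM^{-c-1}\,\Psi\qquad(a+c\le2).\tag{4.3}$$

*Decrements involving $z$ or $s$.* From the definition of $\psi$,

$$\nabla_b\psi=\begin{cases}\beta(z+j',s+b)&j'+b\le g,\\ \beta^*(z,s)&\text{otherwise,}\end{cases}$$

$$\nabla_j\psi=\begin{cases}\alpha(z+g,s)&j\ge g,\\ \alpha(z+j,s+b)&j<g,\ b\le g-j,\\ (\alpha-\beta)(z+j,s+g-j)+\beta^*(z,s)&j<g,\ b>g-j.\end{cases}$$

By (4.2), (4.3) and $1/M=o(v)$, each of these five expressions is positive and has positive first and second decrements in $(z,s)$. Since $\psi(z,s;k,M)=0$, the function $\psi(z,s;j,b)$ is a sum of such expressions. This settles all first decrements, and all second decrements that involve $z$ or $s$.

*The pair $(j,j)$.* In all three cases $\nabla_j\psi=\alpha(z+j',s)+O(\Psi/M)$. For $j<g$ this gives $\nabla_j^2\psi=(1+o(1))v^2\Psi-O(v^3\Psi)>0$. For $j\ge g$ we have $\nabla_j^2\psi=0$.

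*The pairs $(j,b)$ and $(b,b)$.* The function $\beta$ decreases in both arguments, so it suffices to show that $\beta(z+g,s+g)\ge\beta^*(z,s)$. Since $\nu$ is increasing, $-\partial_u\ln\Psi\ge A'(u)$ for $y\ge g$. Also $\partial_u^2\Psi=O(\Psi)$. With $\nu=\nu(s/M)$, we obtain

$$\beta(z+g,s+g)\ge\frac{\Psi(z+g,s)}M\big(1+v^2-Kv\nu-O(v^3)\big)\ge\frac{\Psi(z+g,s)(1-Kv\nu)}{M-1}\ge\beta^*(z,s).$$

*The profile.* Let $\Phi=1$ outside the box, and inside it let

$$\Phi=\min\Big\{1,\ \frac{\Psi(0,0)-\psi}{\Psi(0,0)-v^2}\Big\}.$$

For all $y,s\ge0$ we have $\Psi(y,s)\le2e^{-vy-s/(2M)}$, which is at most $v^2$ when $y\ge z_0$ or $s\ge s_0$. In the box $\psi\le\Psi(z,s)\le\Psi(0,0)$. So $\Phi\ge0$, and $\Phi$ already equals 1 on the faces $z=z_0$ and $s=s_0$. Hence (P1) holds everywhere. Properties (P2) and (P3) follow from (4.1) and the same bound on $\Psi$.

Finally, $\int_0^1\nu\ge1+\sqrt v\,(1-1/(2K))$, $\nu(1)\le1+\sqrt v$ and $K\ge g$. Therefore

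$$\ln\Psi(K,M)=-1+Kv\int_0^1\nu-(K-g)v\,\nu(1)-O(v^2)\ge-1+gv+\big(g-\tfrac12\big)v^{3/2}-O(v^2).$$

As $\ln\Psi(0,0)=gv+O(v^2)$, we get $\Phi(K,M;0,0)\le1-e^{-1}-v^{3/2}/(2e)+O(v^2)$. This is below $1-e^{-1}$ for small $v$. □

*Proof of Theorem 4.1.* It suffices to prove (b), and (a) for odd $d$. Part (a) for $d=2$ is a case of (b), and for even $d\ge4$ it follows from the bound for $d-1$. Let $q=\lfloor d/2\rfloor$. Set $g=q$ for (a) and $g=0$ for (b), and suppose that there is a scheme with exponent $\kappa<g+2$.

We reduce from Multicolored Clique, which is fixed-parameter equivalent to Clique [9]. The input is a graph whose vertices, numbered $1,2,\dots$, are properly colored with $h\ge2$ colors. The question is whether it has a clique of size $h$. Call the vertices and edges *objects*, let $n_1$ be their number, and let $m=h+\binom h2$.

Assign a vector to each object. It has one indicator coordinate for each color and each unordered pair of colors, recording the type of the object. It has one more coordinate for each ordered pair $(a,a')$ of distinct colors. In this coordinate, a vertex $u$ of color $a$ has entry $u$, an edge from such a vertex $u$ to color $a'$ has entry $-u$, and other objects have entry 0. The target vector has 1 in the indicator coordinates and 0 elsewhere. Then $m$ objects, with repetitions allowed, sum to the target exactly when they are the vertices and edges of an $h$-clique.

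Read each vector as an integer in base $mn_1+1$, multiply it by $m$, and subtract the integer of the target. This gives weights $\omega$ with $|\omega|\le Z=(mn_1)^{O(m)}$, such that $m$ objects have total weight zero exactly when they form an $h$-clique.

Let $k=qm$. Take $\Phi$ from Lemma 4.2 for (a), and from Lemma 4.1, with $M=0$, for (b). Choose $\varepsilon$ so that the value bounded in the lemma is below $1-e^{-1}-\varepsilon$. For given $M$, $R$ and a rational bound on that value, the requirements on $\Phi$ form a finite rational linear system. So a rational profile and $\varepsilon$ can be found by search, in time depending only on $h$.

The items form $q$ groups, each containing $D$ copies of every object, where $D$ is chosen below. An item of group $i$ with weight $\omega$ costs $Z+\omega$ in dimension $2i-1$ and $Z-\omega$ in dimension $2i$. Both budgets are $mZ$. A feasible set thus has at most $m$ items from each group, and it can have $m$ only if they form a clique. For (a), add $M$ batches of $D$ fillers each. A filler costs 1 in dimension $d$, where the budget is $M$. All other costs are zero. Hence $n=(qn_1+M)D$.

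Run the scheme on $f_0(S)=\Phi(y,s;0,0)$, where $y$ and $s$ count the items and the fillers in $S$. Accept if the feasible set that it returns has $m$ items from one group. We never accept a graph without an $h$-clique. If a valid output is rejected, then it has at most $k-q$ items and $M$ fillers in case (a), and at most $k-1$ items, including the extra ones, in case (b). Its $f_0$-value is then below $1-e^{-1}-\varepsilon$.

Suppose now that an $h$-clique exists. Form $\mathcal O$ by choosing, independently and uniformly, one copy of each of its $m$ objects in every group, and one filler from every batch. Let $f_{\mathcal O}$ be the function defined by $\Phi$ with hidden solution $\mathcal O$. The set $\mathcal O$ is feasible, and $f_{\mathcal O}(\mathcal O)=1$.

By (P2) and (P3), $f_{\mathcal O}(S)\ne f_0(S)$ only if $|S|<R+k+M$ and $|S\cap\mathcal O|\ge g+2$. For a fixed $S$, this has probability at most

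$$\big((R+k+M)/D\big)^{g+2}.$$

Fix $\kappa'$ with $\max\{\kappa,1\}<\kappa'<g+2$. The run on $f_0$ is independent of $\mathcal O$ and takes at most $C'(h)(n_1D)^{\kappa'}$ steps, for a computable $C'$. Choose $D=C''(h)\,n_1^{\lceil\kappa'/(g+2-\kappa')\rceil}$ with $C''$ large enough. By the union bound, with probability at least $5/6$ the two functions agree on all queries of this run and on its output. In that event, the run on $f_{\mathcal O}$ with the same random bits is identical.

The run on $f_{\mathcal O}$ returns a valid output of value at least $1-e^{-1}-\varepsilon$ with probability at least $2/3$. So we accept with probability at least $1/2$. The total time is a computable function of $h$ times $n_1^{O(1)}$, with an exponent independent of $h$. This contradicts the assumption on Clique. □
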